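# Lipschitz Stability for Gaussian Deconvolution at Log-Polyhedral Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around a uniformly curved reference, Gaussian deconvolution of log-concave laws has a logarithmic inverse modulus. We ask at which references the modulus is linear. Call a density log-polyhedral if its potential is a maximum of finitely many affine functions on a polyhedron. At every such reference, in every dimension, latent $W_1$ distance is at most a constant times output $W_1$ distance, for all log-concave inputs. No other reference of bounded support has this property. With no support assumption, the log-polyhedral densities are exactly those at which finitely many output moments control latent $W_1$ distance linearly. For bounded support we also find the sharp modulus in every $W_p$. In $W_2$ it is $\varepsilon^{3/4}$ for $d\le4$ and $\varepsilon^{1/2+1/d}$ for $d\ge4$. The proof splits the latent difference into the divergence of a small boundary flux and a remainder with small positive part. As a consequence, a single estimator has $W_1$ risk $O(n^{-1/2})$ under Gaussian noise at every log-polyhedral law, and keeps the $W_2$ rate $(\log n)^{-3/2}$ at uniformly curved laws.

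**Keywords.** Gaussian deconvolution; log-concavity; Lipschitz stability; moment problem; adaptive estimation.

**2020 Mathematics Subject Classification.** 62G07, 62G20, 44A60, 52A20.

## 1 Introduction

Schubr [1] fixes a log-concave reference with two-sided positive curvature bounds and lets the input range over all log-concave laws. The resulting inverse modulus for Gaussian convolution is $(\log(1/\varepsilon))^{-3/2}$. The lower bound hides an oscillation in the curvature of the reference. A Laplace law, or the uniform law on a polytope, has no curvature in which to hide one. This raises a question: *at which references does log-concavity alone make Gaussian deconvolution well posed?*

We show that every log-polyhedral reference has a Lipschitz inverse in $W_1$, and that among references of bounded support these are the only ones. The competitors form the full infinite-dimensional log-concave class. They need not be polyhedral or supported where the reference is. The statistical rate at such a reference is therefore parametric in every dimension.

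The results are collected in Section 2. Sections 3–8 prove the upper bounds and their sharpness, Section 9 proves the converse, and Section 10 treats samples.

### Relation to previous work

Worst-case rates under Gaussian noise are logarithmic under moment assumptions [2]. They remain logarithmic on the curvature classes of [1] and, as reported there, on the univariate log-concave classes of Park and Kim [3].

The closest analogue of our classification is due to Zhang and Volgushev [4]. For arbitrary mixing laws on a known compact set, they show that the likelihood ratio is tight exactly at finitely supported references. There they obtain the $W_2$ rate $n^{-1/4}$, using moment comparisons of the kind developed by Wu and Yang [5]. The operative constraint is positivity of the mixing law, and all absolutely continuous references fall on the nonparametric side of their dichotomy.

Without noise, the log-concave maximum likelihood estimator adapts to log-polyhedral densities at a parametric Kullback–Leibler rate, up to logarithms, for $d=1$ [6] and $d=2,3$ [7]. The proof in [7] uses one-sided pointwise bounds for densities that are Hellinger-close to the reference. Lemma 4.1 below is a relative of those bounds. After convolution, however, only smooth averages of the input are available.

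On the line, piecewise log-affine densities arise as extremizers of log-concave moment problems, through counts of sign changes [8]. Polytopes can be reconstructed from finitely many moments [9]. Kousholt and Schulte [10] show that finitely many moments determine polynomial superlevel sets, such as ellipsoids, among convex bodies in a prescribed compact set. Such uniqueness does not give Lipschitz stability: by our theorem the latter fails at every ellipsoid when $d\ge2$. We know of no earlier Lipschitz or sharp Hölder inverse for multivariate Gaussian deconvolution against all log-concave inputs.

Three ingredients are borrowed. The sign test behind (8) is the classical device of Markov's moment problem [11]. Passing from a flux to a transport bound follows [12] and [1]. The perturbations in Section 9 are Aleksandrov's variation of a convex body [13] and its Legendre-transform version [14].

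### The proof mechanism

A log-concave function whose averages on a few balls are close to one cannot rise quickly anywhere. Suppose finitely many smooth averages of the input and the reference agree to within $\delta$. Applying this principle on each affine piece shows that the input exceeds the reference by only $O(\delta)$ on the reference support. If no mass left that support, equality of masses would finish the proof.

Mass of order $\sqrt\delta$ can leave, because blurring a facet at width $h$ changes smooth averages by only $h^2$. We show that the total distance travelled by this mass is $O(\delta)$. By Prékopa's theorem, the mass beyond each depth is a log-concave function of the position along the facet. The same extrapolation therefore bounds the outward flux along the whole facet. The unaccounted mass lies within distance about $\sqrt\delta$ of faces of codimension two, and is again $O(\delta)$.

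Conversely, at any other reference the log-concave class has an infinite-dimensional linear space of tangent directions. Some of these annihilate any prescribed finite set of moments.

## 2 Model and main results

Fix $d\ge1$ and $\sigma>0$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2I_d)$. Let $\mathcal L_d$ be the set of upper semicontinuous log-concave probability densities on $\mathbb R^d$. For $X\sim f\in\mathcal L_d$, the observation $Y=X+\sigma G$, with $G$ an independent standard Gaussian, has density $q_f=f*\phi_\sigma$. Put $\hat x_f(y)=\mathbb E_f[X\mid Y=y]$.

Fix a reference $\varrho\in\mathcal L_d$ and write $q=q_\varrho$. We use the two observations of [1] and a moment discrepancy:

$$
\begin{aligned}
\mathcal O_W(f)&=W_1(q_f,q),\\
\mathcal O_R(f)&=\mathbb E_f|X-\hat x_\varrho(Y)|^2-\mathbb E_f|X-\hat x_f(Y)|^2,\\
\Delta_m(f)&=\max_{|\alpha|\le m}\Big|\int y^\alpha(q_f-q)\,dy\Big|.
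\end{aligned}
$$

For $1\le p<\infty$ set

$$M_{W,p}(\varepsilon)=\sup\{W_p(f,\varrho): f\in\mathcal L_d,\ \mathcal O_W(f)\le\varepsilon\},$$

and define $M_{R,p}$ in the same way from $\mathcal O_R$.

Call $\varrho$ *uniformly curved* if $-\log\varrho$ is $C^2$ with Hessian between two positive multiples of the identity. For such references, [1, Corollary 2.2] gives

$$M_{W,2}(\varepsilon)\asymp M_{R,2}(\varepsilon)\asymp(\log(1/\varepsilon))^{-3/2}\qquad(\varepsilon\to0).\tag{1}$$

Call $\varrho$ *log-polyhedral* if

$$\varrho=e^{-V}\mathbf 1_P,\qquad V=\max_i\ell_i,\tag{2}$$

with finitely many affine functions $\ell_i$ and with $P$ an intersection of finitely many closed half-spaces. The set $P$ may be unbounded or equal to $\mathbb R^d$.

**Theorem 2.1** (Classification). *For $\varrho\in\mathcal L_d$, consider the following statements.*

(a) *$\varrho$ is log-polyhedral.*

(b) *There are $m$ and $C$ such that $W_1(f,\varrho)\le C\Delta_m(f)$ for all $f\in\mathcal L_d$.*

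(c) *There is $C$ such that $W_1(f,\varrho)\le C\,W_1(f*\phi_\sigma,\varrho*\phi_\sigma)$ for all $f\in\mathcal L_d$.*

(d) *$M_{R,1}(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $\varrho$ has bounded support, all four statements are equivalent.*

The support assumption in the last sentence cannot be dropped; see Example 9.2.

For higher transport orders, put

$$\gamma=\gamma(p,d)=\min\Big\{\frac12+\frac1{2p},\ \frac1p+\frac1d\Big\}.$$

**Theorem 2.2** (Sharp Hölder moduli). *Let $\varrho$ be log-polyhedral with bounded support, and let $1\le p<\infty$. As $\varepsilon\to0$,*

$$M_{W,p}(\varepsilon)\asymp\varepsilon^{\gamma},\qquad M_{R,p}(\varepsilon)\asymp\varepsilon^{\gamma/2}.$$

*In particular, $M_{W,2}(\varepsilon)\asymp\varepsilon^{3/4}$ for $d\le4$, and $M_{W,2}(\varepsilon)\asymp\varepsilon^{1/2+1/d}$ for $d\ge4$.*

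The first exponent in $\gamma$ comes from blurring the facets. The second comes from cutting off a vertex.

### 2.1 Testing and adaptive estimation

Let $Y_1,\dots,Y_n$ be independent with density $q_f$. Their joint law is $\mathbb P_f$ and their empirical law is $Q_n$. With the infimum taken over tests $\varphi$, define

$$\mathfrak T_{n,p}(s)=\inf_\varphi\Big[\mathbb P_\varrho(\varphi=1)+\sup_{f\in\mathcal L_d,\ W_p(f,\varrho)\ge s}\mathbb P_f(\varphi=0)\Big].$$

**Theorem 2.3** (Testing). *Let $\varrho$ be log-polyhedral, with bounded support if $p>1$. Then*

$$\lim_{\Theta\to\infty}\limsup_n\mathfrak T_{n,p}(\Theta n^{-\gamma/2})=0,\qquad
\lim_{\Theta\to0}\liminf_n\mathfrak T_{n,p}(\Theta n^{-\gamma/2})=1.$$

*If instead $\varrho\in\mathcal L_d$ has bounded support and is not log-polyhedral, then $\mathfrak T_{n,1}(\Theta n^{-1/2})\to1$ for every $\Theta>0$.*

**Theorem 2.4** (Adaptive estimation). *There is an $\mathcal L_d$-valued estimator $\hat f_n$, constructed from the sample and $\sigma$ alone, with the following properties for $n\ge2$. The constants depend on the true density $\varrho$.*

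(i) *If $\varrho$ is log-polyhedral, then $\mathbb E_\varrho W_1(\hat f_n,\varrho)\le Cn^{-1/2}$. If its support is also bounded, then $\mathbb E_\varrho W_p(\hat f_n,\varrho)\le C_pn^{-\gamma/2}$ for every $p<\infty$.*

(ii) *If $\varrho$ is uniformly curved, then $\mathbb E_\varrho W_2(\hat f_n,\varrho)\le C(\log n)^{-3/2}$.*

All results concern a fixed reference, and no uniformity over log-polyhedral references is claimed. The order $m$ in (b) is obtained by compactness and is not explicit. Below, $c$ and $C$ are positive constants that may depend on $d,\sigma,\varrho,p$, but not on $f$. We write $\langle x\rangle=1+|x|$ and $u=f-\varrho$.

## 3 Classical output comparisons

We use four standard facts.

- Marginals and convolutions of log-concave functions are log-concave [15].
- Every log-concave density is bounded by $Ce^{-c|x|}$, with constants depending on the density.
- Every log-concave density satisfies a Poincaré inequality [16].
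- If $Z$ is log-concave and $\mathbb P(|Z|\le L)\ge2/3$, then Borell's lemma [17] gives, with a universal constant,

$$(\mathbb E|Z|^k)^{1/k}\le CkL\qquad(k\ge1).\tag{3}$$

One may always take $L=3\mathbb E|Z|$ in (3).

For a signed measure $\mu$ on a fixed closed ball $B_L$, put

$$\|\mu\|_*=\sup\Big\{\int\psi\,d\mu:\ \|\psi\|_{C^2(B_L)}\le1\Big\}.$$

**Lemma 3.1.** *Let $f,\varrho\in\mathcal L_d$. If $\mathcal O_R(f)$ is sufficiently small, then $\mathcal O_W(f)\le C\sqrt{\mathcal O_R(f)}$. If $f$ and $\varrho$ are supported in $B_L$, then*

$$\mathcal O_W(f)^2+\mathcal O_R(f)+\chi^2(q_f\mid q)\le C_{d,\sigma,L}\|u\|_*^2.\tag{4}$$

*Proof.* Tweedie's formula and orthogonality give

$$\mathcal O_R(f)=\sigma^4\int|\nabla\log q_f-\nabla\log q|^2q_f,$$

as in [1, Lemma 3.1]. The Poincaré inequality for $q$, applied to $\sqrt{q_f/q}$, yields $\int(\sqrt{q_f}-\sqrt q)^2\le C\mathcal O_R(f)$. If this is small, $q_f$ gives mass at least $2/3$ to a fixed ball, so (3) bounds its second moment. Cauchy–Schwarz now gives

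$$\mathcal O_W(f)\le\int|y|\,|q_f-q|\le C\sqrt{\mathcal O_R(f)}.$$

For inputs supported in $B_L$, differentiation of the Gaussian kernel gives

$$|q_f-q|+|\nabla(q_f-q)|\le C\|u\|_*e^{C|y|}\phi_\sigma,\qquad \min(q_f,q)\ge ce^{-C|y|}\phi_\sigma,$$

and $|\nabla\log q|\le C\langle y\rangle$. Insert these bounds into $\int|y||q_f-q|$, into $\int(q_f-q)^2/q$, and into

$$\mathcal O_R(f)=\sigma^4\int\frac{|\nabla(q_f-q)-(q_f-q)\nabla\log q|^2}{q_f}.\qquad\square$$

The first assertion proves (c) $\Rightarrow$ (d).

## 4 Cells, walls and a one-sided envelope

Let $H\subset\mathbb R^d$ be an affine subspace of dimension $k$. A *frame* in a relatively open subset of $H$ consists of closed balls $B^0,\dots,B^{k+1}$ in that subset, smooth probability densities $\kappa_j$ on $H$ supported in $B^j$, and a number $r_0>0$. We require that, for every choice of $x_j\in B^j$ with $j\ge1$, the convex hull of the $x_j$ contains the closed $r_0$-neighborhood $B'$ of $B^0$ in $H$.

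Small balls about the barycenter and the vertices of a simplex form a frame. When $k=0$, all the balls are the single point $H$, and integration is evaluation.

**Lemma 4.1** (Extrapolation). *If $g$ is log-concave on $H$ and $|\int\kappa_jg-1|\le\eta\le1/2$ for all $j$, then $g(x)\le e^{C\eta\langle x\rangle}$ on $H$. The constant depends only on the frame.*

*Proof.* Each $B^j$ contains a point where $g\ge1-\eta$. Hence $g\ge e^{-2\eta}$ on $B'$. Some $z\in B^0$ satisfies $g(z)\le e^\eta$. For $x\ne z$ put

$$z'=z-r_0\frac{x-z}{|x-z|}\in B',\qquad\lambda=\frac{r_0}{r_0+|x-z|}.$$

Then $z=(1-\lambda)z'+\lambda x$, so $g(x)^\lambda\le e^{3\eta}$. $\square$

From here to the end of Section 8, $\varrho$ has the form (2). Fix $a>0$ with $\varrho\le Ce^{-3a|x|}$.

*Cells and walls.* The *cells* are the sets $P_i=\{x\in P:V(x)=\ell_i(x)\}$. Discard repeated functions $\ell_i$ and those whose cells have empty interior. The remaining cells cover $P$ and have disjoint interiors. A *wall* is a facet of a cell that lies in $\partial P$. Every facet of $P$ is a union of walls, and distinct walls have disjoint relative interiors.

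For a wall $F$ of $P_i$, let $H$ be its affine hull and $\nu$ its outer unit normal, and put $\ell=\ell_i$. We use the coordinates

$$x=y+t\nu,\qquad y\in H,\qquad \ell(x)=\ell(y)+\beta t.$$

Put $d_F(y)=\min\{1,\operatorname{dist}(y,\partial F)\}$ on $F$. Here $\partial F$ is the relative boundary, and $d_F=1$ if that boundary is empty.

Let $L\ge0$ be any other facet inequality of $P_i$, with $|\nabla L|=1$. On $H$, the function $L$ is either a positive constant or a nonconstant affine function that is nonnegative on $F$. In both cases $L\ge c\,d_F$ on $F$. Thus there is $s_0\in(0,1]$, common to all walls, such that

$$L(y-s\nu)>s\qquad(y\in F,\ 0<s\le s_0d_F(y)).\tag{5}$$

These points $y-s\nu$ lie in the interior of $P_i$, and $H$ is their unique nearest facet hyperplane of $P_i$.

*A finite family of tests.* Choose a frame in the interior of each cell and in the relative interior of each wall. Decrease $s_0$ so that $B^j-[0,3s_0]\nu\subset P_i$ for all wall frames. Fix smooth functions $\chi_0,\chi_1$ on $\mathbb R$ as follows.

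- The function $\chi_0$ takes values in $[0,1]$, vanishes for $t\le-2s_0$, and equals one for $t\ge-s_0$.
- The function $\chi_1$ is supported in $[-3s_0,3s_0]$, satisfies $t\chi_1(t)\ge0$, and equals $t$ for $|t|\le2s_0$.

Let $\Psi$ consist of the functions $\kappa_je^{\ell_i}$ for the cell frames, and $\kappa_j(y)e^{\ell(y)}\chi_0(t)$ and $\kappa_j(y)e^{\ell(y)}\chi_1(t)$ for the wall frames. This is a finite family of smooth functions, bounded together with all their derivatives. Put

$$\delta(f)=\max_{\psi\in\Psi}\Big|\int\psi u\Big|.$$

Until the end of Section 6 we assume $\delta(f)\le\delta$ with $0<\delta\le\delta_0$. The threshold $\delta_0$ will be decreased finitely many times.

Lemma 4.1, applied to $fe^{\ell_i}$, gives

$$f(x)\le e^{C\delta\langle x\rangle-\ell_i(x)}\qquad\text{for all }x\in\mathbb R^d\text{ and all }i.\tag{6}$$

In particular,

$$u\le C\delta e^{-2a|x|}\quad\text{and}\quad f\le Ce^{-2a|x|}\qquad\text{on }P.\tag{7}$$

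## 5 Exterior decay and the outward flux

Fix a wall and put

$$g(y,t)=f(y+t\nu)e^{\ell(y)},\qquad U_j(t)=\int_H\kappa_j(y)g(y,t)\,dy-e^{-\beta t}\mathbf 1_{\{t\le0\}}.$$

The wall tests say that $|\int\chi_0U_j|\le\delta$ and $|\int\chi_1U_j|\le\delta$. We have $U_j\ge0$ for $t>0$, and (6) gives $U_j\le C\delta$ on $[-3s_0,0]$. The negative part of $\chi_1U_j$ therefore has integral at most $C\delta$. It follows that

$$\int_{-2s_0}^{2s_0}|t|\,|U_j(t)|\,dt\le C_0\delta.\tag{8}$$

Define the nonincreasing function

$$E(s)=\delta+\sum_j\int_{-2s_0}^{-s}|U_j(t)|\,dt,\qquad0<s\le s_0.$$

By (8) and Fubini's theorem,

$$\int_0^{s_0}E(s)\,ds\le C\delta,\qquad E(s)\le C\delta/s.\tag{9}$$

Set $h=\Lambda\sqrt\delta$. The number $\Lambda$ is fixed large in terms of $a$, the frames, and the constants in (8) and (9). The threshold $\delta_0$ is chosen afterwards, so $h$ is as small as we wish.

**Lemma 5.1** (Exterior decay). *For all $x\in\mathbb R^d$,*

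$$f(x)\le C\exp\{-2a|x|-c\operatorname{dist}(x,P)/h\}.\tag{10}$$

*Proof.* On $P$ this is (7). Fix a wall and consider the log-concave function $\tilde g=fe^\ell=ge^{\beta t}$.

By (8), the mean of $|U_j|$ on each of $[-7h,-6h]$, $[-2h,-h]$ and $[h,2h]$ is at most $C_0/\Lambda^2\le1/20$. Also $e^{\beta t}$ is close to one on these intervals. Hence $\tilde g\ge1/2$ at some point of every set $B^j\times[-7h,-6h]$ and of every set $B^j\times[-2h,-h]$. Taking convex combinations, first within each slab and then between the slabs, gives

$$\tilde g\ge1/2\quad\text{on }B'\times[-6h,-2h].$$

The third interval supplies a point $z=(y_0,t_0)\in B^0\times[h,2h]$ with $\tilde g(z)\le1/16$.

Let $x=(y,t)$ satisfy $t\ge C_1h\langle y\rangle$, where $C_1\ge8$. Put $\lambda=4h/t\le1/2$ and $z'=(z-\lambda x)/(1-\lambda)$. The normal coordinate of $z'$ is $(t_0-4h)/(1-\lambda)\in[-6h,-2h]$. Its tangential coordinate is within $2\lambda|y-y_0|$ of $y_0$, and this is at most $r_0$ if $C_1$ is large. Thus $1/16\ge\frac12\tilde g(x)^\lambda$, which gives $\tilde g(x)\le e^{-t/(2h)}$.

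For $0<t<C_1h\langle y\rangle$ we use (6). Together, the two bounds show that for every $b\in(0,1/2]$ and $t>0$,

$$\tilde g(x)\le\exp\{C\delta\langle x\rangle+bC_1\langle y\rangle-bt/h\}.$$

Since $\langle y\rangle\le C\langle x\rangle$, a small fixed $b$ yields

$$f(x)\le C\exp\{-\ell(x)+a|x|-bt/h\}\qquad(t>0).\tag{11}$$

Now let $x\notin P$, let $\pi$ be its nearest point in $P$, and put $D=|x-\pi|$. By Carathéodory's theorem, $x-\pi$ is a nonnegative combination of linearly independent outer normals of facets through $\pi$. The coefficients are at most $CD$, because there are finitely many such systems of normals. Taking the inner product with $x-\pi$ shows that one of these normals satisfies $\nu\cdot(x-\pi)\ge cD$.

Choose a wall in that facet containing $\pi$. For this wall $t\ge cD$, and

$$e^{-\ell(x)}\le\varrho(\pi)e^{CD}\le Ce^{-3a|x|+CD}.$$

For small $h$, (11) gives (10). $\square$

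The net outward flux along a normal line is

$$J(y,t)=\int_t^\infty u(y+t'\nu)\,dt'.$$

The tests see only a central part of the wall. The next lemma bounds $J$ from above along all of it.

**Lemma 5.2** (Outward flux). *For $y\in F$,*

$$
\begin{aligned}
J(y,-s)&\le Ce^{-2a|y|}E(s)&&(h\le s\le s_0d_F(y)),\\
J(y,t)&\le Ch\,e^{-2a|y|-ct^+/h}&&(t\ge-h).
\end{aligned}\tag{12}
$$

*Proof.* The second bound follows from $u\le f$, from (10), and from $\operatorname{dist}(y+t\nu,P)\ge t^+$.

For $h\le s\le s_0$ put

$$G_s(y)=\int_{-s}^\infty g(y,t)\,dt,\qquad G_s^0=\int_{-s}^0e^{-\beta t}\,dt\asymp s.$$

Prékopa's theorem makes $G_s$ log-concave on $H$. Moreover,

$$\Big|\int\kappa_jG_s-G_s^0\Big|=\Big|\int\chi_0U_j-\int_{-2s_0}^{-s}\chi_0U_j\Big|\le E(s).$$

By (9), the relative error $\eta=E(s)/G_s^0$ is at most $C/\Lambda^2$. For large $\Lambda$, Lemma 4.1 applies to $G_s/G_s^0$ and gives

$$G_s(y)-G_s^0\le G_s^0\big(e^{C\eta\langle y\rangle}-1\big)\le CE(s)e^{a|y|}.$$

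If $s\le s_0d_F(y)$, then by (5) the segment from $y-s\nu$ to $y$ lies in the cell. Hence $J(y,-s)=\varrho(y)(G_s(y)-G_s^0)$, which proves the first bound. $\square$

## 6 A global flux decomposition

**Proposition 6.1.** *There are a vector field $A$ and a function $r$ with $u=r-\operatorname{div}A$ in distributions, such that*

$$|A|\le C\sqrt\delta\,e^{-2a|x|},\qquad|r|\le Ce^{-2a|x|},\qquad\int e^{a|x|}(|A|+r^+)\le C\delta.\tag{13}$$

*Proof.* For each wall put $s(y)=s_0d_F(y)$ and

$$F'=\{y\in F:s(y)>h\},\qquad\Omega_F=\{y+t\nu:y\in F',\ t>-s(y)\}.$$

The sets $\Omega_F$ are pairwise disjoint. For their parts in the interior of $P$, this follows from (5). For the remaining parts, $y$ is the nearest point of $P$ to $y+t\nu$, and it lies in the relative interior of $F$.

On $\Omega_F$ define

$$\zeta(y,t)=\min\{1,\ 2+2t/s(y)\},\qquad A=\zeta J^+\nu,$$

and put $A=0$ elsewhere. For each $y\in F'$, the function $t\mapsto\zeta J^+$, extended by zero for $t\le-s(y)$, is Lipschitz. The field on $\Omega_F$ is parallel to $\nu$, so its divergence has no contribution from the lateral boundary. Since $\partial_tJ=-u$, the function $r=u+\operatorname{div}A$ is

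$$r=u\,(1-\zeta\mathbf 1_{\{J>0\}})+J^+\partial_t\zeta\quad\text{on }\Omega_F,\qquad r=u\quad\text{elsewhere}.\tag{14}$$

For $s\ge h$, (9) gives $E(s)\le Ch$. Thus (12) gives $J^+\le Che^{-2a|x|}$ on $\Omega_F$. Together with $0\le\partial_t\zeta\le2/h$ and (10), this proves the pointwise bounds in (13). Integrating (12) gives

$$\int_{\Omega_F}e^{a|x|}|A|\le C\Big(h^2+\int_0^{s_0}E\Big)\le C\delta.$$

It remains to estimate $r^+$.

*The cutoff term.* The function $\bar E=E+h\mathbf 1_{(0,h]}$ is nonincreasing and has integral at most $C\delta$. For each $y$, the function $\partial_t\zeta$ is a probability density on $[-s(y),-s(y)/2]$. So (12) gives

$$\int_{\Omega_F}e^{a|x|}J^+\partial_t\zeta\le C\int_{F'}e^{-a|y|}\bar E(s(y)/2)\,dy.$$

On $F$ we have $d_F=\min\{1,L_1,\dots,L_N\}$, where $L_k\ge0$ are the facet inequalities of $F$, with unit gradient in $H$. Therefore

$$\bar E(s(y)/2)\le\bar E(s_0/2)+\sum_k\bar E(s_0L_k(y)/2)\mathbf 1_{\{0<L_k(y)\le1\}}.$$

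Integrate the $k$th term using $L_k$ as one coordinate on $H$. The total is at most $C\int_0^{s_0}\bar E\le C\delta$.

*The remaining term.* The rest of (14) is $u$ multiplied by a number in $[0,1]$. On $P$, its positive part is controlled by (7). On $\Omega_F\setminus P$ it vanishes almost everywhere, because $\zeta=1$, $J\ge0$, and $f=0$ almost everywhere on $\{J=0\}$.

Finally, suppose that $x$ lies neither in $P$ nor in any $\Omega_F$. Its nearest point $\pi\in P$ belongs to some wall $F$. If $\pi$ were in $F'$, then $x-\pi$ would be a positive multiple of $\nu$, and $x$ would lie in $\Omega_F$. Hence $\operatorname{dist}(\pi,\partial F)\le h/s_0$.

The relative boundaries of the walls lie in a finite union $\Sigma$ of affine subspaces of codimension two. We have just shown that $\operatorname{dist}(x,P)\ge\operatorname{dist}(x,\Sigma)-h/s_0$. By (10), these points contribute at most

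$$C\int e^{-a|x|-c\operatorname{dist}(x,\Sigma)/h}\,dx\le Ch^2\le C\delta.$$

If all the relative boundaries are empty, as when $d=1$, there are no such points. $\square$

By the decay in (10) and (13),

$$\int\psi u=\int\psi r+\int\nabla\psi\cdot A\tag{15}$$

for every locally Lipschitz $\psi$ such that $|\psi|+|\nabla\psi|$ has polynomial growth.

Fix such a function $w$ with $w(x)\ge|x|$. If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then $0\le\psi+w\le2w$. So (13) and (15) give $\int(\psi+w)u\le C_w\delta$. Kantorovich duality now yields

$$W_1(f,\varrho)\le C_w\,\delta(f)+\Big|\int wu\Big|\qquad\text{whenever }\delta(f)\le\delta_0.\tag{16}$$

The case $\delta(f)=0$ follows by letting $\delta\downarrow0$.

## 7 The Lipschitz inverses

*Proof of* (a) $\Rightarrow$ (c). Let $K$ be a real Schwartz function of integral one with compactly supported Fourier transform, and put $K_\tau=\tau^{-d}K(\cdot/\tau)$. Division of Fourier transforms gives $K_\tau=N_\tau*\phi_\sigma$ with $N_\tau$ Schwartz. Each $\psi\in\Psi$ splits as

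$$\psi=(\psi*N_\tau)*\phi_\sigma+(\psi-\psi*K_\tau).\tag{17}$$

The function $\psi*N_\tau$ is Lipschitz. The last term and its gradient are bounded by $C\tau$. Consequently

$$\delta(f)\le C_\tau\mathcal O_W(f)+C\tau\min\{1,W_1(f,\varrho)\}.$$

Take $w=|\cdot|*\phi_\sigma$. Then $w\ge|x|$ by Jensen's inequality, and $|\int wu|\le\mathcal O_W(f)$. Fix $\tau$ small. If $\mathcal O_W(f)$ is below a fixed threshold, then $\delta(f)\le\delta_0$, and (16) gives

$$W_1(f,\varrho)\le C\mathcal O_W(f)+\tfrac12W_1(f,\varrho).$$

Above that threshold, use $W_1(f,\varrho)\le\mathcal O_W(f)+2\sigma\sqrt d$. $\square$

*Proof of* (a) $\Rightarrow$ (b). Put $\Delta_m^0(f)=\max_{|\alpha|\le m}|\int x^\alpha u|$. Gaussian convolution is a bijection on polynomials of degree at most $m$. Hence $\Delta_m^0$ and $\Delta_m$ are comparable for each fixed $m$. We claim that for some $m\ge2$,

$$\delta(f)\le m\,\Delta_m^0(f)\qquad\text{for all }f\in\mathcal L_d.\tag{18}$$

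Otherwise there are $f_m$ with $\Delta_m^0(f_m)<\delta_m/m$, where $\delta_m=\delta(f_m)>0$. The numbers $\delta_m$ are bounded, so every moment of $f_m$ converges to the corresponding moment of $\varrho$. Since $\varrho$ has an exponential moment, $f_m\to\varrho$ weakly. Hence $\delta_m\to0$.

Apply Proposition 6.1 and divide by $\delta_m$. This gives

$$\frac{f_m-\varrho}{\delta_m}=\mu_m^+-\mu_m^--\operatorname{div}A_m,\qquad\int e^{a|x|}(\mu_m^++|A_m|)\le C,$$

with $\mu_m^\pm\ge0$. Every moment of the left side tends to zero. Testing against $|x|^{2k}$ therefore gives

$$\limsup_m\int|x|^{2k}\mu_m^-\le C(2k)!\,a^{-2k}\qquad(k\ge0),$$

with $C$ independent of $k$.

Along a subsequence, $\mu_m^+$, $\mu_m^-$ and $A_m$ converge as measures against all continuous functions of polynomial growth. The limits $\mu^+$, $\mu^-$ and $A$ have exponential moments. For $\mu^-$, this follows by summing the series of $\cosh(a|x|/2)$.

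The distribution $S=\mu^+-\mu^--\operatorname{div}A$ thus has a real-analytic Fourier transform. All moments of $S$ vanish, so $S=0$. By a cutoff, $S$ also annihilates every $\psi\in\Psi$. Hence $\delta_m^{-1}\int\psi(f_m-\varrho)\to0$ for each of these finitely many functions. This contradicts the definition of $\delta_m$ and proves (18).

Take $w=1+|x|^2$. If $m\Delta_m^0(f)\le\delta_0$, then (16) and (18) give (b). Otherwise,

$$W_1(f,\varrho)\le\int w(f+\varrho)\le C+C\Delta_m^0(f)\le C\Delta_m^0(f).\qquad\square$$

The noise entered this argument only through its action on polynomials. Thus (b) also holds for any known additive noise with finite moments of all orders.

## 8 Higher transport orders and two matching families

In this section $P$ is bounded.

**Proposition 8.1.** *For $1\le p<\infty$ and all $f\in\mathcal L_d$,*

$$W_p(f,\varrho)\le C\big[W_1(f,\varrho)^\gamma+W_1(f,\varrho)\big].$$

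*Proof.* We may assume $p>1$ and $f\ne\varrho$. The tests are Lipschitz, so we can take $\delta=CW_1(f,\varrho)\ge\delta(f)$. If $\delta>\delta_0$, then (3) gives

$$W_p(f,\varrho)\le C(1+\mathbb E_f|X|)\le CW_1(f,\varrho).$$

Assume now that $\delta\le\delta_0$.

Place the origin in the interior of $P$, and let $\|\cdot\|_P$ be its gauge. Fold space into $P$ by setting $T(x)=x$ on $P$ and $T(x)=x/\|x\|_P^2$ outside. This map is Lipschitz and satisfies $|T(x)-x|\le C\operatorname{dist}(x,P)$. With $\tilde f=T_\#f$, (10) gives

$$W_p(f,\tilde f)\le Ch^{1+1/p}\le C\delta^\gamma.$$

Outside $P$, the map $T$ is injective with absolute Jacobian $\|x\|_P^{-2d}$. It therefore sends any density bounded by $Me^{-2a|x|}$ to a density bounded by $CM$. Also $\int r=0$ by (15), so $\|r\|_1\le C\delta$. Interpolating between the $L^1$ and $L^\infty$ bounds in (13) gives

$$\big\|T_\#|r|\big\|_{L^{1/\gamma}(P)}\le C\delta^\gamma,\qquad\big\|T_\#|A|\big\|_{L^p(P)}\le C\delta^{\frac12+\frac1{2p}}\le C\delta^\gamma.$$

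Let $p'$ be the exponent conjugate to $p$. We have $1-\gamma>0$ and $1-\gamma\ge1/p'-1/d$. The Sobolev–Poincaré inequality on $P$ therefore gives $\|\psi\|_{1/(1-\gamma)}\le C\|\nabla\psi\|_{p'}$ for smooth $\psi$ of mean zero on $P$. Applying (15) to $\psi\circ T$ and using Hölder's inequality, we obtain

$$\Big|\int_P\psi(\tilde f-\varrho)\Big|\le C\delta^\gamma\|\nabla\psi\|_{L^{p'}(P)}.$$

By the Hahn–Banach theorem, $\tilde f-\varrho=-\operatorname{div}B$ on $\mathbb R^d$ for a field $B$ supported in $P$ with $\|B\|_p\le C\delta^\gamma$.

The path $\varrho_t=(1-t)\varrho+t\tilde f$ satisfies $\varrho_t\ge c(1-t)$ on $P$. It solves the continuity equation with velocity $v_t=B/\varrho_t$. For such a path, the $W_p$ distance between the endpoints is at most $\int_0^1\|v_t\|_{L^p(\varrho_t)}\,dt$ [18, Theorem 8.3.1]. Hence

$$W_p(\tilde f,\varrho)\le C\|B\|_p\int_0^1(1-t)^{-1/p'}\,dt\le C\delta^\gamma.\qquad\square$$

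**Lemma 8.2.** *For every small $\varepsilon>0$ there is $f\in\mathcal L_d$, supported in a fixed ball, with $\|f-\varrho\|_*\le\varepsilon$ and $W_p(f,\varrho)\ge c\varepsilon^\gamma$.*

*Proof.* First let $f$ be the convolution of $\varrho$ with the uniform law on the centered ball of radius $s$. Taylor's formula gives $\|f-\varrho\|_*\le Cs^2$. Above a fixed central patch of a wall, $f\ge c$ for $s/4\le t\le s/2$. Hence

$$W_p(f,\varrho)^p\ge\int\operatorname{dist}(x,P)^pf\ge cs^{p+1}.$$

The choice $s=c\sqrt\varepsilon$ gives the exponent $1/2+1/(2p)$.

Next let $v$ be a vertex of $P$. Choose a unit vector $\omega$ with $\omega\cdot(x-v)\ge c|x-v|$ on $P$. Let $f$ be $\varrho$ conditioned on $\omega\cdot(x-v)\ge s$. Then $\|f-\varrho\|_*\le\|f-\varrho\|_1\le Cs^d$. The ball of radius $s/2$ about $v$ has $\varrho$-mass at least $cs^d$ and lies at distance at least $s/2$ from the support of $f$. Thus $W_p(f,\varrho)^p\ge cs^{d+p}$. The choice $s=c\varepsilon^{1/d}$ gives the exponent $1/p+1/d$. $\square$

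The upper bounds of Theorem 2.2 follow from (c), (d) and Proposition 8.1. The lower bounds follow from Lemma 8.2 and (4).

## 9 Hidden directions at every other reference

Now let $\varrho\in\mathcal L_d$ be arbitrary. Let $K$ be its closed support, and place the origin in the interior of $K$.

**Lemma 9.1.** *Suppose that $\varrho$ is not log-polyhedral, and fix $m$. There are a nonzero finite signed measure $\mu$ on $K$, annihilating all polynomials of degree at most $m$, and densities $f_t\in\mathcal L_d$ supported in $2K$, such that, as $t\downarrow0$,*

$$\|f_t-\varrho\|_1=O(t),\qquad\frac1t\int\psi(f_t-\varrho)\longrightarrow\int\psi\,d\mu\tag{19}$$

*for every continuous $\psi$ of polynomial growth.*

*Proof.* It suffices to find an infinite-dimensional vector space of measures, each satisfying (19) for some curve of unnormalized log-concave functions. A nonzero member then annihilates the required polynomials. Its curve has mass $1+o(t)$, so normalization preserves (19).

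Write $V=-\log\varrho$, let $V^*$ be its Legendre transform, and let $w$ range over the bounded continuous functions on $\mathbb R^d$.

*Case 1: the measure $(\nabla V)_\#\varrho$ has infinite support.* Put

$$V_t(x)=\sup_\xi\{x\cdot\xi-V^*(\xi)-tw(\xi)\}.$$

This function is convex and lies between $V-t\|w\|_\infty$ and $V+t\|w\|_\infty$.

Let $V$ be differentiable at an interior point $x$ of $K$, and let $\xi_t$ attain the supremum to within $t^2$. Then

$$V(x)-tw(\nabla V(x))\le V_t(x)\le V(x)-tw(\xi_t)+t^2.$$

Also $x\cdot\xi_t-V^*(\xi_t)\ge V(x)-O(t)$. Hence $V(z)\ge V(x)+\xi_t\cdot(z-x)-O(t)$ for all $z$. Taking $|z-x|=\sqrt t$ shows that $\xi_t\to\nabla V(x)$.

Thus $V_t(x)=V(x)-tw(\nabla V(x))+o(t)$. By dominated convergence, $e^{-V_t}$ satisfies (19) with $\mu=w(\nabla V)\varrho\,dx$. These measures form an infinite-dimensional space.

*Case 2: that support is a finite set $\{\xi_i\}$.* Put $\bar V(x)=\max_i\{\xi_i\cdot x-V^*(\xi_i)\}$. Fenchel's inequality and its equality case give $V=\bar V$ almost everywhere on $K$. Hence $\varrho=e^{-\bar V}\mathbf 1_K$, and $K$ is not a polyhedron.

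Let $K^\circ$ be the polar of $K$, which is compact and contains the origin. Define

$$N(x)=\max_{\xi\in K^\circ}\xi\cdot x,\qquad N_t(x)=\max_{\xi\in K^\circ}(1+tw(\xi))\,\xi\cdot x.$$

Then $K=\{N\le1\}$, the function $N_t$ is convex, and $|N_t-N|\le t\|w\|_\infty N$ for small $t$. Where $N$ is differentiable, the maximizers for $N_t$ converge to $\nabla N$. At such points $N_t=N+tw(\nabla N)N+o(t)$.

For $f_t=e^{-\bar V}\mathbf 1_{\{N_t\le1\}}$, polar coordinates give

$$\int\psi(f_t-\varrho)=\int_{\{|\theta|=1,\ N(\theta)>0\}}\int_{1/N(\theta)}^{1/N_t(\theta)}\psi(s\theta)e^{-\bar V(s\theta)}s^d\,\frac{ds}s\,d\theta.$$

The function $\bar V$ is Lipschitz and at least $c|x|-C$ on $K$. It satisfies a similar lower bound on a slightly dilated copy of $K$. The integrand is therefore bounded, while the inner interval has $ds/s$-length $O(t)$.

Dominated convergence proves (19) with $\mu=-w(\nabla N)\lambda$. Here $\lambda$ is the image of $e^{-\bar V(\theta/N)}N^{-d}\,d\theta$ on $\{N>0\}$ under $\theta\mapsto\theta/N(\theta)$.

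Suppose that $\nabla N$ took only finitely many values $\lambda$-almost everywhere. Since $N=x\cdot\nabla N$ and $\nabla N\in K^\circ$, the function $N$ would be the maximum of zero and finitely many linear functions. Then $K$ would be a polyhedron. So these measures also form an infinite-dimensional space. $\square$

*Completion of the proof of Theorem 2.1.* The curve in Lemma 9.1 satisfies $\Delta_m(f_t)=o(t)$. Since $\mu\ne0$, it also satisfies $\liminf_{t\downarrow0}W_1(f_t,\varrho)/t>0$. As $m$ is arbitrary, (b) implies (a).

Suppose in addition that $2K\subset B_L$. Rescale $t$ so that the measure $\mu=\mu_m$ satisfies

$$\sup\Big\{\int\psi\,d\mu_m:\operatorname{Lip}\psi\le1\Big\}=2.$$

The unit ball of $C^2(B_L)$ is precompact in $C^1(B_L)$, where polynomials are dense. Its members can therefore be approximated uniformly in $C^1$ by polynomials of degree at most $m$, with an error tending to zero. Hence $\|\mu_m\|_*\to0$.

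For fixed $m$, (19) and the Arzelà–Ascoli theorem give $\|(f_t-\varrho)/t-\mu_m\|_*\to0$. Consequently, for every $\eta>0$ there is a curve with

$$W_1(f_t,\varrho)\ge t,\qquad\|f_t-\varrho\|_*\le\eta t\qquad\text{for all small }t.\tag{20}$$

By (4), $\mathcal O_R(f_t)\le C\eta^2t^2$. Since $\eta$ is arbitrary, (d) fails. $\square$

**Example 9.2** (Unbounded support). Let $d=1$, and let $-\log\varrho$ be affine on each $[k,k+1]$, $k\in\mathbb Z$, with strictly increasing slopes in $(-1,1)$. This reference is not log-polyhedral, but it satisfies (c).

To see this, take a frame $\kappa_0,\kappa_1,\kappa_2$ in $(0,1)$ and a smooth $\kappa_3\ge\mathbf 1_{[0,1]}$ supported in $(-1,2)$. Put

$$\psi_{k,j}(x)=\kappa_j(x-k)\frac{\varrho(k)}{\varrho(x)}\quad(j\le2),\qquad\psi_{k,3}(x)=\kappa_3(x-k),$$

and let $\delta_k=\max_j|\int\psi_{k,j}u|$. If $\delta_k\le\varrho(k)/2$, Lemma 4.1, applied after translation by $k$, gives $\int_k^{k+1}u^+\le C\delta_k$. Otherwise the same bound follows from $\int\psi_{k,3}f\le\delta_k+C\varrho(k)$.

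Summing over $k$ gives $\|u\|_1\le C\int\psi u$ for a function $\psi=\sum_k\pm\psi_{k,j(k)}$ whose $C^1$ norm is bounded independently of $f$. By (17), $\int\psi u\le C_\tau\mathcal O_W(f)+C\tau\|u\|_1$. Hence $\|u\|_1\le C\mathcal O_W(f)$. Gaussian convolution changes a $1$-Lipschitz function by at most $\sigma$, so $W_1(f,\varrho)\le\mathcal O_W(f)+\sigma\|u\|_1$. This proves (c).

We do not classify the references of unbounded support that satisfy (c).

## 10 Parametric recovery from noisy samples

### 10.1 Proof of Theorem 2.3

Take $m$ even in (b), and put $\hat\Delta=\max_{|\alpha|\le m}|\int y^\alpha\,d(Q_n-q)|$. By (3), for every $f\in\mathcal L_d$,

$$\mathbb E_f\big(\hat\Delta-\Delta_m(f)\big)^2\le\frac Cn\big(1+\mathbb E_f|Y|^m\big)^2\le\frac Cn\big(1+\Delta_m(f)\big)^2.$$

Suppose that $W_p(f,\varrho)\ge\Theta n^{-\gamma/2}$. By (b), and by Proposition 8.1 if $p>1$, we have $\Delta_m(f)\ge2\Theta'n^{-1/2}$ for large $n$, where $\Theta'=c\Theta^{1/\gamma}$. Reject when $\hat\Delta>\Theta'n^{-1/2}$. Chebyshev's inequality bounds each error probability by $C(\Theta')^{-2}+C/n$. This proves the first limit.

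For the lower bounds, the two errors of any test between $\varrho$ and $f$ sum to at least $1-\mathrm{TV}(\mathbb P_f,\mathbb P_\varrho)$. Moreover,

$$\mathrm{TV}(\mathbb P_f,\mathbb P_\varrho)^2\le e^{n\chi^2(q_f\mid q)}-1.$$

For a log-polyhedral reference of bounded support, Lemma 8.2 and (4) give an admissible alternative with $n\chi^2\le C\Theta^{2/\gamma}$.

For $p=1$ and arbitrary support, translate $\varrho$ by a vector of length $\Theta n^{-1/2}$. By convexity, the relative entropy between the sample laws is at most $\Theta^2/(2\sigma^2)$, and Pinsker's inequality applies. This proves the second limit.

Finally, let $\varrho$ have bounded support and not be log-polyhedral. Use (20) with $t=\Theta n^{-1/2}$. Then $n\chi^2\le C\eta^2\Theta^2$ for large $n$, and $\eta$ is arbitrary. $\square$

### 10.2 Proof of Theorem 2.4

Put $b=1/[4(d+1)]$. For laws that are log-concave or compactly supported, define

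$$\mathsf D_n(Q,Q')=n^{1/2}\sum_\alpha\frac1{(|\alpha|!)^2}\Big|\int y^\alpha\,d(Q-Q')\Big|+n^bW_1(Q,Q').$$

The series converges by (3). The same bound gives $(\mathbb E_\varrho|Y|^{2k})^{1/2}\le C^kk!$. By [1, Lemma 11.1], $\mathbb EW_1(Q_n,q)\le Cn^{-b}$ whenever $q$ has a finite second moment. Hence $\mathbb E_\varrho\mathsf D_n(Q_n,q)\le C$ for every true density $\varrho\in\mathcal L_d$, with $C$ independent of $n$.

The weighted moment sequences lie in $\ell^1$, and $W_1$ space is separable. We can therefore fix a sequence $g_j\in\mathcal L_d$ whose outputs are dense in $\{q_f:f\in\mathcal L_d\}$ for every $\mathsf D_n$. Let $\hat f_n$ be the first $g_j$ for which $\mathsf D_n(q_{g_j},Q_n)$ is within one of its infimum over $j$. This selection is measurable, and

$$\mathsf D_n(q_{\hat f_n},q)\le2\mathsf D_n(Q_n,q)+1.$$

It follows that, for every fixed $m$,

$$\mathbb E_\varrho\Delta_m(\hat f_n)\le C_mn^{-1/2},\qquad\mathbb E_\varrho\mathcal O_W(\hat f_n)\le Cn^{-b}.$$

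Part (i) follows from (b), Proposition 8.1 and Jensen's inequality.

For (ii), apply (1) on the event $\mathcal O_W(\hat f_n)\le n^{-b/2}$. The complement has probability at most $Cn^{-b/2}$. By (3), $W_2(\hat f_n,\varrho)\le C(1+\mathcal O_W(\hat f_n))$ always holds. The complement therefore contributes $O(n^{-b/2})$ to the risk. $\square$

The two-point comparisons in Section 10.1 show that the rates in (i) are locally optimal: no estimator has risk $o(n^{-\gamma/2})$ both at $\varrho$ and along those alternatives.
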